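# When Private Worst-Group Reweighting Escapes Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-group training alternates between fitting a model to weighted groups and moving weight to the groups that it serves badly. The usual private versions pay for every round by composition. We study when this payment can be avoided. We consider bounded, possibly non-convex empirical losses on $G$ disjoint groups of at least $n$ points. One model is released, and we measure its largest *expected* group loss.

Suppose that the trainer satisfies an approximate monotonicity condition, as the exponential mechanism and objective perturbation do. We prove that noisy reweighting with hidden intermediate rounds then has a privacy guarantee independent of the number of rounds. We use this to determine the optimal excess loss over the best mixture of $e^d$ models. For $\epsilon\le1$, $0<\delta\le1/(200n)$ and $2+2\ln G\le d\le\epsilon n$, it is

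$$\frac{d+\sqrt{d\min\{G,\epsilon n\}}}{\epsilon n}$$

under $(\epsilon,\delta)$-differential privacy, up to logarithmic factors. Finally, some condition on the trainer is necessary. With sufficiently many groups, there are approximately private trainers whose performance no algorithm can make fair substantially more cheaply than composition does.

## 1 Introduction

A model trained on personal data should protect the individuals in the data and work well for each group among them. The standard route to the second goal is to reweight the groups repeatedly. Cairney-Leeming, Sanyal and Lampert [6] give a practical private version of this procedure, following Zhou and Bassily [25]. Their privacy bound is a sum over all steps, and their convergence theorem assumes a convex loss.

Without convexity, composition is expensive. Each round of reweighting is then answered by a complete training run, and the privacy budget is divided among the runs. The resulting error decays as $(\epsilon n)^{-1/2}$, whereas a single run achieves $(\epsilon n)^{-1}$. Yet all runs but one serve only to adjust $G$ numbers, and nobody needs to see them. This raises the question: *does fairness require paying for more than one training run?*

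We answer this for bounded empirical losses, with fairness measured in expectation over the randomness of training. Our contributions are:

1. **Reweighting without composition** (Theorem 1). We define a parameter of a trainer, its *slack* $s$. Hidden noisy reweighting adds $(\epsilon,\delta)$ to the privacy cost of one run, however many rounds are performed. After polynomially many rounds, every group's expected loss is at most the trainer's worst weighted loss plus $\tilde O(Gs/\epsilon^2+\sqrt G/(\epsilon n))$.
2. **The optimal rate for finite model classes** (Theorem 2), in the range stated in the abstract. Up to logarithms, fairness is free when $G\le d$. It costs a factor $\sqrt{G/d}$ when $d\le G\le\epsilon n$, and composition is optimal for larger $G$.
3. **A lower bound for general trainers** (Theorem 3). If $G\gtrsim K^2\ln(2K/\delta)$, there is an $(\epsilon,\delta)$-private trainer such that every algorithm with $K$ times its budget $\epsilon$, and a sufficiently small $\delta$, falls $\Omega(1/K)$ short of its weighted performance on some group. This holds for $K\epsilon\le1$, arbitrarily large datasets and unlimited computation.

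## 2 Worst-Group Optimization

A dataset $D=(D_1,\dots,D_G)$ consists of one tuple of points per group. The group sizes are public, and $n$ is the smallest of them. A loss $\ell(z,\theta)\in[0,1]$ is given on a model class $\Theta$. It may be the classification error of a neural network. We write $L_D(\theta)\in[0,1]^G$ for the vector of average group losses, $\Delta$ for the probability simplex in $\mathbb R^G$, and $\|\cdot\|$ for the Euclidean norm.

**Objective.** For a randomized algorithm $\mathcal M$ that outputs one model, the worst-group loss and its optimal value are

$$\operatorname{WGL}(\mathcal M,D)=\max_g\ \mathbb E\,[L_D(\mathcal M(D))_g],\qquad \operatorname{OPT}(D)=\inf_p\max_g\ \mathbb E_{\theta\sim p}[L_D(\theta)_g].$$

Here $p$ ranges over distributions on $\Theta$. This is the usual objective for randomized classifiers [8, 11].

The expectation must be inside the maximum if we are to compete with OPT. For example, take $G$ models, each with loss 1 on a different group and loss 0 on the others. Every single model has worst-group loss 1, while $\operatorname{OPT}=1/G$.

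**Trainers.** A *trainer* $A$ is a randomized map from weights $\lambda\in\Delta$ and a dataset $D$ to a model. Its expected loss vector and its *value* are

$$v_D(\lambda)=\mathbb E\,L_D(A(\lambda,D)),\qquad V(D)=\sup_{\lambda\in\Delta}\langle\lambda,v_D(\lambda)\rangle .$$

If $A$ minimizes every weighted loss up to expected error $\gamma$, then $V(D)\le\operatorname{OPT}(D)+\gamma$. The task of reweighting is to attain $V(D)$ on all groups at once.

## 3 Differential privacy

As in [6, 25], two datasets are *neighbors* if one is obtained from the other by replacing one point within one group. In that case $L_D(\theta)$ and $L_{D'}(\theta)$ differ in only one coordinate, by at most $1/n$.

An algorithm is $(\epsilon,\delta)$-DP if

$$\mathbb P(\mathcal M(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in E)+\delta$$

for all neighbors and all events $E$. We call a trainer private if it is private for each fixed $\lambda$.

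We use three standard facts [13]:

- Under adaptive composition, the parameters add.
- For $\epsilon\le1$ and $\delta\le1/4$, an adaptive composition of $T$ steps that are each $(\epsilon/\sqrt{8T\ln(1/\delta)},\delta_0)$-DP is $(\epsilon,T\delta_0+\delta)$-DP.
- For datasets that differ in $k$ points, the guarantee is $(k\epsilon,ke^{k\epsilon}\delta)$.

Our main example is the *Gibbs trainer*, or exponential mechanism [20]. It samples $\theta$ with density proportional to $\exp(-\beta\langle\lambda,L_D(\theta)\rangle)$ with respect to a fixed prior. It is $(2\beta/n,0)$-DP. If the prior is uniform on at most $e^d$ models, then

$$V(D)\le \operatorname{OPT}(D)+d/\beta. \tag{1}$$

For smooth losses, this distribution is the stationary law of the continuous-time version of noisy gradient descent [16].

## 4 Private WGO: Composition baseline

The standard approach runs multiplicative weights against an $(\epsilon_0,\delta_0)$-DP trainer. In each of $T$ rounds it trains a model and adds Laplace noise of scale $1/(\epsilon_0n)$ to the group losses. It clips the noisy losses to $[0,1]$ and updates the weights. It outputs the model of a uniformly random round.

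**Proposition 1.** *The baseline is a composition of $T$ steps that are each $(2\epsilon_0,\delta_0)$-DP, and*

$$\operatorname{WGL}\le V(D)+\sqrt{\frac{\ln G}{2T}}+\frac{2}{\epsilon_0n}.$$

*Proof.* Each round consists of one training run and one Laplace mechanism. Multiplicative weights has regret at most $\sqrt{(T/2)\ln G}$ on the noisy losses [7, Theorem 2.2]. Each noisy loss has expected absolute error at most $1/(\epsilon_0n)$, and each round has expected weighted loss at most $V(D)$. ∎

For the Gibbs trainer with total budget $(\epsilon,\delta)$ and $1\le d\le\epsilon n$, take $T=\lceil\epsilon n/d\rceil$ and $\beta=\epsilon_0n/2$. Advanced composition and (1) then give excess loss

$$O\Big(\sqrt{d\ln(G/\delta)/(\epsilon n)}\Big). \tag{2}$$

## 5 Private WGO: Hidden reweighting

Hiding the intermediate models does not obviously help. The expected losses of an $\epsilon$-DP trainer can move by order $\epsilon$ when one point changes, which is far more than $1/n$. This shift can recur in every round.

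However, a reasonable trainer resists the shift. If a group gains weight, the trainer serves it better, and the group then loses weight again. The following definition captures this effect across neighboring datasets.

**Definition 1.** A trainer has *slack* $s\ge0$ if, for all equal or neighboring $D,D'$ and all $\lambda,\lambda'\in\Delta$,

$$\langle v_D(\lambda)-v_{D'}(\lambda'),\lambda-\lambda'\rangle\le s+\|\lambda-\lambda'\|/n .$$

**Proposition 2.** *For any loss with values in $[0,1]$:*

*(a) The Gibbs trainer has slack $\beta/(4n^2)$.*

*(b) Suppose that a trainer draws a random function $r$, whose law does not depend on $\lambda$ or $D$, and minimizes $\langle\lambda,L_D(\theta)\rangle+r(\theta)$ up to expected error $\gamma$. Then it has slack $2\gamma+2/n$.*

*(c) A trainer that is always within total variation distance $\zeta$ of a trainer with slack $s$ has slack $s+4\zeta$.*

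Part (b) covers objective perturbation. With $r=0$ it also covers every near-optimal trainer. Part (c) covers approximate samplers. The proof is in Appendix A.

> **Algorithm 1: Hidden reweighting**
>
> **Require:** trainer $A$, rounds $T$, step size $\eta$, decay $\kappa$, noise scale $\tau$
>
> 1. Set $\lambda_0=(1/G,\dots,1/G)$.
> 2. For $t=0,\dots,T-1$, draw $\theta_t\sim A(\lambda_t,D)$ and $\xi_t\sim\mathcal N(0,\tau^2I)$, and set
> $$\lambda_{t+1}=\operatorname{Proj}_\Delta\Big(\frac{\lambda_t+\eta\,(L_D(\theta_t)+\xi_t)}{1+\eta\kappa}\Big).$$
> 3. Release only $\lambda_T$ and a fresh model $\theta_T\sim A(\lambda_T,D)$.

We use the following parameters, none of which depends on $T$:

$$\Lambda=\ln\frac2\delta,\qquad H=4+\ln(G\Lambda n^2),\qquad \kappa=\frac{\sqrt G}{\epsilon n},\qquad \bar s=s+\frac1{\kappa n^2},$$

$$\eta=\frac{\bar s}{G\Lambda},\qquad \tau^2=\frac{24GH\Lambda^2}{\epsilon^2}. \tag{3}$$

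**Theorem 1.** *Let $0<\epsilon\le1$, $0<\delta\le1/4$ and $\epsilon n\ge\sqrt G$. Let $A$ be an $(\epsilon_A,\delta_A)$-DP trainer with slack $s\le1$. For every $T\ge1$, Algorithm 1 with parameters (3) is $(\epsilon_A+\epsilon,\ \delta_A+\delta)$-DP, and*

$$\operatorname{WGL}\le V(D)+13H\Lambda\Big(\frac{Gs}{\epsilon^2}+\frac{\sqrt G}{\epsilon n}\Big)+0.9^{\lfloor T/T_0\rfloor},$$

*where $T_0=\lceil3/(\eta\bar s)\rceil\le\lceil3G^2n^2\Lambda/\epsilon^2\rceil$.*

*Proof sketch.* Run the algorithm on two neighbors with shared noise. By the slack condition, the *squared* distance between the two weight vectors grows by only $O(\eta\bar s)$ per round in expectation.

When $r$ rounds remain, we shift the noise of one run so as to remove a fraction of about $1/r$ of the difference. The runs then meet at time $T$. The privacy cost of the shifts is proportional to $\sum_r1/r$, where composition would give $\sum_r1$. The decay $\kappa$ truncates this harmonic sum.

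The same coupling shows that the weights converge in distribution. Stationarity then bounds the expected loss of every group. The full proof is in Appendix B. ∎

The final model keeps the trainer's full budget $\epsilon_A$. The privacy of the trainer is not used at all in the hidden rounds.

## 6 Relation to Prior Work

**Private fair learning.** Zhou and Bassily [25] obtain near-optimal rates for convex losses and equal group sizes. Cairney-Leeming et al. [6] handle unequal sizes by adapting sampling rates and clipping thresholds. Algorithm 1 follows the outer loop of these works, with an additive weight update in place of a multiplicative one.

Jagielski et al. [18] solve non-convex fairness games by composition, with privacy error of order $(\epsilon n)^{-1/2}$. Alabi [2] and González et al. [17] study related reductions and saddle-point problems. Such methods can release an entire mixture of models. Our gain comes from releasing a single draw.

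**Hidden iterations.** Privacy amplification by iteration was introduced by Feldman et al. [15]. Bounds that stay finite in time are due to Chourasia et al. [9] and Altschuler and Talwar [4]. These analyses use the sensitivity of the update vector, which is large in our setting. Shifting the noise so that two processes meet is the coupling method of Arnaudon et al. [5]; see also [3]. What is new here is the slack condition and the harmonic bound that follows from it.

**Private selection.** One can release the best of many private runs at a constant-factor cost in $\epsilon$ [10, 19, 21]. That optimizes a score of the selected model. We need to control $G$ expectations, which no single run need satisfy.

**Lower bounds.** Theorem 2 uses orthogonal queries, as reconstruction attacks do [14]. Theorem 3 uses polynomial secret sharing [23] and stability-based release [12, 24]. Rogers et al. [22] previously used error-correcting codes to separate approximate from pure privacy, in the context of max-information.

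## 7 Optimality Analysis

Consider problems with at most $e^d$ models, losses in $[0,1]$, and $G$ groups of size $n$. For each problem, take the smallest value of $\sup_D(\operatorname{WGL}-\operatorname{OPT})$ attainable under $(\epsilon,\delta)$-DP. Let $\mathcal R$ be the supremum of these values over all such problems.

**Theorem 2 (Optimal rate).** *Let $0<\epsilon\le1$, $0<\delta\le1/(200n)$ and $2+2\ln G\le d\le\epsilon n$. Put*

$$\rho=\frac{d+\sqrt{d\min\{G,\epsilon n\}}}{\epsilon n}.$$

*There are absolute constants $c,C>0$ such that*

$$\frac{c\,\rho}{\sqrt{\ln(2G)}}\ \le\ \mathcal R\ \le\ C\rho\,\ln^2(Gn/\delta).$$

*The upper bound is attained with polynomially many calls to a Gibbs trainer.*

Up to logarithms, there are three regimes:

| Number of groups | Optimal excess loss | Attained by |
|---|---|---|
| $G\le d$ | $d/(\epsilon n)$, as for one group | Algorithm 1 |
| $d\le G\le\epsilon n$ | $\sqrt{dG}/(\epsilon n)$ | Algorithm 1 |
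| $G\ge\epsilon n$ | $\sqrt{d/(\epsilon n)}$ | Composition |

The lower bound, proved in Appendix C, explains the middle regime. One group needs models that are weakly correlated with many private bits. The other groups force this correlation to be cancelled in expectation. The remaining models can cancel it only by predicting a few of those bits accurately, which privacy forbids.

One might hope for a version of Theorem 1 that assumes only that the trainer is private. The next theorem rules this out, even for algorithms that ignore the trainer and solve the problem from scratch.

**Theorem 3 (General trainers).** *There are absolute constants $c,C>0$ with the following property. Let $K\ge1$, $0<\epsilon\le1/K$, $0<\delta<1$, $G\ge CK^2\ln(2K/\delta)$ and $n\ge G/\epsilon$. There exist a finite model class, a loss in $[0,1]$ and an $(\epsilon,\delta)$-DP trainer with value $V$ such that every $(K\epsilon,c\epsilon)$-DP algorithm has*

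$$\operatorname{WGL}\ge V(D)+c/K$$

*on some dataset $D$ with $n$ points per group.*

The gap does not shrink as $n$ grows. It also nearly matches the baseline. When $K^2\gtrsim\ln(1/\delta)$ and $\delta\ll\epsilon/K^2$, Proposition 1 with $T\asymp K^2/\ln(1/\delta)$ achieves gap $O(\sqrt{\ln G\ln(1/\delta)}/K)$ within the same budget. The proof of Theorem 3 is in Appendix D.

## 8 Conclusion and future directions

For trainers with small slack, worst-group fairness in expectation costs little more privacy than one training run. For general approximately private trainers and many groups, the cost of composition can be unavoidable.

The results have limitations. They concern expected empirical losses, and they do not bound the worst-group loss of each realized model. The error depends on the smallest group. Every round of Algorithm 1 is a full training run, and Gibbs sampling can be computationally hard. Proposition 2 covers DP-SGD [1] on a non-convex loss only when it is near-optimal or close to its Gibbs law. It would be useful to bound the slack of short DP-SGD runs, and to extend the coupling to multiplicative updates.

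## Appendix A: Slack of common trainers

*Proof of Proposition 2.* Let $p$ and $p'$ be the laws of $A(\lambda,D)$ and $A(\lambda',D')$. Write $L=L_D$, $L'=L_{D'}$ and $x=\|p-p'\|_1\le2$. Define

$$I=\int\big(\langle\lambda,L\rangle-\langle\lambda',L'\rangle\big)\,d(p-p').$$

Expanding the left side of the slack condition gives

$$\langle v_D(\lambda)-v_{D'}(\lambda'),\lambda-\lambda'\rangle=I+\int\langle\lambda',L'-L\rangle\,d(p-p')+\int\langle\lambda-\lambda',L-L'\rangle\,dp'.$$

The second term is at most $x/n$, and the third is at most $\|\lambda-\lambda'\|/n$. It remains to show that $I+x/n\le s$.

(a) For Gibbs laws, $-\beta I=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)$. By Pinsker's inequality this is at least $x^2$. Hence $I+x/n\le x/n-x^2/\beta\le\beta/(4n^2)$.

(b) Use the same $r$ in both runs. In each run's objective, compare its output with the output of the other run. Adding the two inequalities cancels $r$ and gives $I\le2\gamma$. Also $x/n\le2/n$.

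(c) Each of the two expected loss vectors changes by at most $\zeta$ per coordinate, and $\|\lambda-\lambda'\|_1\le2$. ∎

## Appendix B: Proof of Theorem 1

The assumptions and (3) give

$$\Lambda\ge2,\qquad H\ge4,\qquad \kappa\le1,\qquad \frac{1}{G\Lambda n^2}\le\eta\kappa\le1.$$

The weights $(\lambda_t)$ form a time-homogeneous Markov chain. Both privacy and convergence follow from one lemma.

**Lemma 1.** *Let $D,D'$ be equal or neighboring. Let $(\lambda_t)$ and $(\lambda'_t)$ be the corresponding chains, started at fixed points of $\Delta$. If $\lambda_0=\lambda_0'$ or $T\ge T_0$, then for every event $E$,*

$$\mathbb P(\lambda_T\in E)\le e^\epsilon\,\mathbb P(\lambda_T'\in E)+\delta .$$

*Proof.* **Step 1: the schedule.** For $0\le t<T$ define

$$c_t=\frac{\eta\kappa}{(1+\eta\kappa)^{T-t}-1}\in(0,1].$$

Then $c_{T-1}=1$, and a direct calculation gives

$$\frac{1-c_t}{1+\eta\kappa}=\frac{c_t}{c_{t+1}}\qquad(t\le T-2). \tag{4}$$

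Put $r=T-t$. The binomial theorem gives $c_t\le1/r$, and for $r\ge2$ it also gives $c_t\le2/(\eta\kappa\,r(r-1))$. Splitting the sum at $r=\lceil1/(\eta\kappa)\rceil$, we obtain

$$\sum_{t<T}c_t\le4+\ln\frac1{\eta\kappa}\le H. \tag{5}$$

**Step 2: the coupling.** Alongside $(\lambda_t)$ we build a process $(\tilde\lambda_t)$ with $\tilde\lambda_0=\lambda_0'$. In round $t$, draw $\theta_t\sim A(\lambda_t,D)$ and $\tilde\theta_t\sim A(\tilde\lambda_t,D')$ independently, and set

$$x_t=\lambda_t-\tilde\lambda_t,\qquad y_t=L_D(\theta_t)-L_{D'}(\tilde\theta_t),\qquad w_t=x_t+\eta y_t,\qquad u_t=c_tw_t/\eta .$$

Now draw $\xi_t$. Update $\lambda_t$ as in Algorithm 1. Update $\tilde\lambda_t$ by the same rule, using the losses $L_{D'}(\tilde\theta_t)$ and the noise $\xi_t+u_t$. Projection is non-expansive, so

$$\|x_{t+1}\|\le\frac{1-c_t}{1+\eta\kappa}\,\|w_t\|. \tag{6}$$

In particular $x_T=0$, so $\tilde\lambda_T=\lambda_T$.

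**Step 3: the size of the shifts.** Let $\Phi_t=c_t\|x_t\|^2$ for $t<T$, and let $\Phi_T=0$. Define

$$S=\sum_{t<T}c_t^2\|w_t\|^2,\qquad S'=\sum_{t<T}c_t^2\|x_t\|^2 .$$

By (4) and (6), $c_{t+1}\|x_{t+1}\|\le c_t\|w_t\|$ for $t\le T-2$. Hence $S'\le S+\Phi_0$. Multiplying this inequality by (6) gives

$$(1+\eta\kappa)\Phi_{t+1}\le c_t(1-c_t)\|w_t\|^2. \tag{7}$$

This also holds for $t=T-1$, where both sides vanish.

Let $Z_t$ be $\langle x_t,y_t\rangle$ minus its conditional mean given the earlier rounds. By the slack condition,

$$\langle x_t,y_t\rangle\le s+\|x_t\|/n+Z_t.$$

We also have $\|y_t\|^2\le G$ and $2\|x_t\|/n\le\kappa\|x_t\|^2+1/(\kappa n^2)$. Expanding $\|w_t\|^2$ therefore gives

$$c_t\|w_t\|^2\le(1+\eta\kappa)\Phi_t+c_t(2\eta\bar s+\eta^2G)+2\eta c_tZ_t .$$

Combine this with (7) and sum over $t$. The potentials telescope, and (5) gives

$$S\le2\Phi_0+H(2\eta\bar s+\eta^2G)+M,\qquad M=\sum_{t<T}2\eta c_tZ_t. \tag{8}$$

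Since $|\langle x_t,y_t\rangle|\le\sqrt G\|x_t\|$, applying Hoeffding's lemma in each round shows that

$$\mathbb E\exp(aM-2a^2\eta^2GS')\le1\qquad\text{for all }a>0.$$

Take $a=1/(4\eta^2G)$. By Markov's inequality, with probability at least $1-\delta/2$,

$$M\le S'/2+4\eta^2G\Lambda.$$

On this event, (8) and $S'\le S+\Phi_0$ yield

$$S\le5\Phi_0+4H\eta\bar s+2H\eta^2G+8\eta^2G\Lambda\le5\Phi_0+7H\eta\bar s .$$

The last step uses $\eta G\Lambda=\bar s$, $\Lambda\ge2$ and $H\ge4$.

If the starting points agree, then $\Phi_0=0$. If $T\ge T_0$, then $5\Phi_0\le10/T_0\le H\eta\bar s$. In either case $S\le8H\eta\bar s$. Thus, with probability at least $1-\delta/2$,

$$U:=\sum_{t<T}\frac{\|u_t\|^2}{\tau^2}=\frac{S}{\eta^2\tau^2}\le\frac{8HG\Lambda}{\tau^2}=\frac{\epsilon^2}{3\Lambda}=:U_0. \tag{9}$$

**Step 4: change of measure.** Let $N=\sum_{t<T}\langle u_t,\xi_t\rangle/\tau^2$, and define $\mathbb Q$ by

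$$d\mathbb Q/d\mathbb P=e^{-N-U/2}.$$

Each $u_t$ is determined before $\xi_t$ is drawn. So under $\mathbb Q$ the conditional laws of the models are unchanged, and $\xi_t+u_t$ is conditionally $\mathcal N(0,\tau^2I)$. Hence $(\tilde\lambda_t)$ under $\mathbb Q$ has the law of $(\lambda_t')$.

Under $\mathbb P$ we have $\mathbb E\exp(aN-a^2U/2)=1$ for all $a$. Take $a=\sqrt{2\Lambda/U_0}$. With probability at least $1-\delta/2$, we have $N\le aU/2+\Lambda/a$. Together with (9), this shows that with probability at least $1-\delta$,

$$N+U/2\le\sqrt{2U_0\Lambda}+U_0/2\le\big(\sqrt{2/3}+1/12\big)\,\epsilon\le\epsilon .$$

Consequently,

$$\mathbb P(\lambda_T\in E)=\mathbb P(\tilde\lambda_T\in E)\le e^\epsilon\,\mathbb Q(\tilde\lambda_T\in E)+\delta,$$

which is the claim. ∎

*Proof of Theorem 1.* **Privacy.** By Lemma 1 with equal starting points, $\lambda_T$ is $(\epsilon,\delta)$-DP. Compose this with the final call to $A$.

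**Convergence.** Apply Lemma 1 with $D=D'$. After $T_0$ rounds, the laws obtained from any two starting points are within total variation distance $1-e^{-\epsilon}+\delta<0.9$. So the $T_0$-step kernel contracts total variation by a factor $0.9$. The chain therefore has a unique stationary law $\pi$, and $\lambda_T$ is within distance $0.9^{\lfloor T/T_0\rfloor}$ of it.

**Utility at stationarity.** Put $\eta'=\eta/(1+\eta\kappa)$. One round maps $\lambda$ to

$$\lambda^+=\operatorname{Proj}_\Delta\big(\lambda+\eta'(L_D(\theta)-\kappa\lambda+\xi)\big).$$

Let $e_g$ be the vertex of $\Delta$ for group $g$. Since $\|L_D(\theta)-\kappa\lambda\|^2\le G$,

$$\mathbb E\|\lambda^+-e_g\|^2\le\mathbb E\|\lambda-e_g\|^2-2\eta'\,\mathbb E\langle v_D(\lambda)-\kappa\lambda,\ e_g-\lambda\rangle+\eta'^2G(1+\tau^2).$$

For $\lambda\sim\pi$ the two expected squared distances are equal. Using $\langle\lambda,v_D(\lambda)\rangle\le V(D)$ and $\lambda_g-\|\lambda\|^2\le1/4$, we get

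$$\mathbb E_\pi\,v_D(\lambda)_g\le V(D)+\frac\kappa4+\frac{\eta G(1+\tau^2)}2\le V(D)+\frac{\kappa+\bar s}{4}+\frac{12H\Lambda G\bar s}{\epsilon^2}.$$

Finally, $G\bar s/\epsilon^2=Gs/\epsilon^2+\kappa$, and this quantity is at least $\max\{\kappa,\bar s\}$. Adding the distance to stationarity gives the stated bound. The bound on $T_0$ follows from $\bar s\ge\epsilon/(n\sqrt G)$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Upper bound

If $G>\epsilon n$, use (2). If $\epsilon n<4$, the trivial bound 1 suffices. Otherwise $\sqrt G\le\epsilon n/2$, and we apply Theorem 1 with reweighting budget $\epsilon/2$ to the Gibbs trainer with

$$\beta=\frac{\epsilon n}{4}\min\{1,\sqrt{d/G}\}.$$

This trainer is $(\epsilon/2,0)$-DP and has slack $s=\beta/(4n^2)$. Each of $d/\beta$, $Gs/\epsilon^2$ and $\sqrt G/(\epsilon n)$ is $O(\rho)$. Take $T=10T_0\lceil\ln n\rceil$, so that the convergence term is at most $1/n\le\rho$. Together with (1), this proves the upper bound.

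### C.2 Guessing one bit

**Lemma 2.** *Let $\sigma$ be a uniform sign. Let a dataset depend on $\sigma$ and on independent randomness, so that flipping $\sigma$ changes at most $k\le1/\epsilon$ points. If $\phi\in\{-1,0,1\}$ is computed from the dataset by an $(\epsilon,\delta)$-DP algorithm, then*

$$\mathbb E[\sigma\phi]\le0.463\,\mathbb E|\phi|+2k\delta .$$

*Proof.* Let $p_\pm=\mathbb P(\phi=\pm\sigma)$. Group privacy gives $p_+\le e\,p_-+ek\delta$. This rearranges to

$$p_+-p_-\le\frac{e-1}{e+1}(p_++p_-)+\frac{2e}{e+1}k\delta,$$

which implies the claim. ∎

### C.3 Lower bound

Put $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, $j=\lfloor d/2\rfloor\ge d/4$ and $G'=\min\{G,\epsilon n\}$.

**The term $d/(\epsilon n)$.** Let the models be $b\in\{\pm1\}^j$, and draw $a\in\{\pm1\}^j$ uniformly. For each $i$, the first group contains $k$ points on which the loss is $\mathbf 1[b_i\ne a_i]$. All other points have loss zero, so $\operatorname{OPT}=0$. By Lemma 2, the expected loss of the first group is at least

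$$\frac{kj}{2n}\,(1-0.463-0.01)=\Omega\big(d/(\epsilon n)\big).$$

This proves the lower bound if $G'<3j$. Otherwise, let $J\ge1$ be the largest power of 4 with $3Jj\le G'$. Then

$$2Jj+1\le G,\qquad kJj\le n,\qquad Jj\ge G'/12.$$

**Three bases.** We use orthonormal bases $(e_u)$, $(f_t)$, $(h_r)$ of $\mathbb R^J$ such that any two vectors from different bases have inner product $\pm J^{-1/2}$. The first is the standard basis.

For $J=4$, let $(f_t)$ be the rows of the normalized Sylvester–Hadamard matrix, and obtain $(h_r)$ by negating the first coordinate of each row. Tensor powers give the general case.

**Models.** Let $\Gamma=\sqrt{2\ln(400G)}$. Every model has an associated matrix $W\in\mathbb R^{J\times j}$. For $t,u\in[J]$ and $b\in\{\pm1\}^j$, there are:

- a *main* model $(t,b)$, with $W=f_tb^\top$;
- an *auxiliary* model $(u,b)$, with $W=-e_ub^\top/\Gamma$.

The number of models is $2J2^j\le e^d$.

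**Groups.** Draw $a\in\{\pm1\}^{J\times j}$ uniformly, and put $\omega=kj\sqrt J/(8n\Gamma)\le1/8$.

For each $r\in[J]$ and $i\in[j]$, there are two groups of identical points, with losses

$$\tfrac12\pm\tfrac12\sqrt J\,(h_r^\top W)_i.$$

One further group, numbered 0, contains $k$ points for each pair $(u,i)$. These have loss

$$\tfrac12+\omega-\tfrac14a_{ui}\sqrt J\,W_{ui}\,\mathbf 1[\text{main}].$$

The remaining points of group 0 have loss $\frac12+\omega$. Any remaining groups have constant loss $\frac12$. All losses lie in $[0,1]$, and the loss of group 0 is

$$\frac12+\omega-\frac{k\sqrt J}{4n}\,\langle a,W\rangle\,\mathbf 1[\text{main}]. \tag{10}$$

**The optimum.** Call $a$ *typical* if $|(f_t^\top a)_i|\le\Gamma$ for all $t,i$. By Hoeffding's inequality and a union bound, this has probability at least $0.995$. For typical $a$, mix the following two distributions equally.

- A main model with $t$ uniform and $\mathbb E[b_i\mid t]=(f_t^\top a)_i/\Gamma$. It has $\mathbb EW=a/(J\Gamma)$.
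- An auxiliary model with $u$ uniform and $b$ equal to the row $a_u$. It has $\mathbb EW=-a/(J\Gamma)$.

Under this mixture every group has expected loss $\frac12$. Hence $\operatorname{OPT}\le\frac12$.

**The contradiction.** Suppose that an $(\epsilon,\delta)$-DP algorithm always has excess loss at most $\alpha=\omega/100$. Fix a typical $a$. Let $\bar W$ be the expected matrix of the output, and let

$$F(a)=\mathbb E\big[\langle a_u,b\rangle\,\mathbf 1[\text{auxiliary}]\big].$$

The paired groups give $|(h_r^\top\bar W)_i|\le2\alpha/\sqrt J$ for all $r,i$. So $\|\bar W\|_F\le2\alpha\sqrt j$, and $\langle a,\bar W\rangle\le2\alpha j\sqrt J$. Moreover,

$$\mathbb E\big[\langle a,W\rangle\mathbf 1[\text{main}]\big]=\langle a,\bar W\rangle+F(a)/\Gamma .$$

By (10) and $kJj\le n$, it follows that

$$\omega-\alpha\le\alpha/2+2\omega F(a)/j.$$

Thus $F(a)\ge0.4925j$ for typical $a$. Since $F\ge-j$ always, we get $\mathbb EF(a)\ge0.485j$.

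On the other hand, apply Lemma 2 to each sign $a_{ui}$. Take $\phi_{ui}=b_i$ if the output is an auxiliary model with index $u$, and $\phi_{ui}=0$ otherwise. Since $\sum_{u,i}|\phi_{ui}|\le j$,

$$\mathbb EF(a)\le0.463j+2kJj\delta\le0.473j .$$

This is a contradiction. Therefore

$$\mathcal R\ge\frac{\omega}{100}=\Omega\bigg(\frac{\sqrt{dG'}}{\epsilon n\sqrt{\ln(2G)}}\bigg).$$

Together with the first term, this proves the lower bound. ∎

## Appendix D: Proof of Theorem 3

Set $c=1/32000$ and

$$k=\Big\lfloor\frac1{K\epsilon}\Big\rfloor,\qquad \mu=\frac{k\epsilon}8,\qquad \zeta=\frac{\mu}{2000},\qquad m=\Big\lceil\frac{50}{\mu^2}\ln\frac1{\delta\zeta}\Big\rceil .$$

Then $1/(16K)\le\mu\le1/8$, $\zeta\ge c/K$ and $2kc\epsilon=\zeta$. For large enough $C$ we have $G\ge2m+2$, and hence $km\le n/2$.

Let $\mathbb F$ be a prime field with more than $n$ elements. Below, "polynomial" means a polynomial over $\mathbb F$ of degree less than

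$$N_0=\lfloor n-km/2+0.3k\mu m\rfloor .$$

**Models and groups.** A *main* model is a pair $(w,p)$, where $w\in\{\pm1\}^m$ and $p$ is a polynomial. It has vector $W=w$. An *auxiliary* model is an element $b\in\{\pm1\}^m$. It has vector $W=-\mu b$.

For each $u\in[m]$ there are two groups with losses $\frac12\pm\frac12W_u$. Another group has loss $\mathbf 1[\text{auxiliary}]$.

In one further group, numbered 0, a point consists of an index $i\in[n]$, a sign, and a table $y:\{\pm1\}^m\to\mathbb F\cup\{\bot\}$. On this point, an auxiliary model has loss $\frac12$. A main model $(w,p)$ has loss

$$\tfrac12+\tfrac12\,\mathbf 1\big[y(w)\notin\{\bot,p(i)\}\big].$$

Any remaining groups have constant loss $\frac12$.

**The datasets.** Draw $a\in\{\pm1\}^m$ uniformly. For each $w$, draw an independent uniform polynomial $p_w$. Point $i$ of group 0 has index $i$, and its table is denoted $y_i$.

The first $km$ points form $m$ blocks of size $k$. A point $i$ in block $u$ has sign $a_u$. It has $y_i(w)=p_w(i)$ if $w_u=a_u$, and $y_i(w)=\bot$ otherwise. Every later point has sign $+1$ and $y_i(w)=p_w(i)$ for all $w$.

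The number of revealed values of $p_w$ is therefore

$$N_w=n-km/2+k\langle w,a\rangle/2 .$$

Call $w$ *locked* if $\langle w,a\rangle\le0.6\mu m$. In that case $N_w\le N_0$. So, given $a$, the revealed values of the locked polynomials are independent and uniform. They are also independent of the other polynomials.

**The trainer.** Let $\nu_u$ be the weight of the group with loss $\frac12+\frac12W_u$, minus the weight of its partner. With probability $\frac12$, output the auxiliary model $b=\operatorname{sign}(\nu)$, breaking ties arbitrarily. Otherwise do the following.

1. Draw independent signs $w_u$, each with mean $\mu$ times the average sign in block $u$.
2. For each polynomial $p$, count the positions $i$ with $y_i(w)=p(i)$. Let $p^*$ have the largest count, with a fixed tie-breaking rule. Let the *gap* be its lead over the second-largest count.
3. Add Laplace noise of scale $4/\epsilon$ to the gap. If the result exceeds $2+(4/\epsilon)\ln(1/\delta)$, output $(w,p^*)$. Otherwise output $(w,0)$.

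This trainer is private on all datasets. Replacing one point affects the law of only one sign $w_u$, and changes its probabilities by a factor of at most $e^{4\mu/k}=e^{\epsilon/2}$. The gap has sensitivity 2. If $p^*$ is the same on two neighbors, the last step is therefore $(\epsilon/2,0)$-DP. If $p^*$ differs, both gaps are at most 2, and each test passes with probability at most $\delta/2$. Hence the trainer is $(\epsilon,\delta)$-DP.

**Its value.** Consider a dataset from the construction. By Hoeffding's inequality, $\langle w,a\rangle\ge0.8\mu m$ except with probability $e^{-0.02\mu^2m}\le\zeta$.

Distinct polynomials agree at fewer than $N_0$ points. So on this event $p^*=p_w$, and the gap is at least

$$0.1k\mu m\ge\frac{40}{\epsilon}\ln\frac1{\delta\zeta}.$$

The test then fails with probability at most $\zeta$. Thus group 0 has expected loss at most $\frac12+\zeta$.

The group with loss $\mathbf 1[\text{auxiliary}]$ has expected loss $\frac12$. For the paired groups,

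$$\langle\nu,\mathbb EW\rangle=\tfrac\mu2\big(\langle\nu,a\rangle-\|\nu\|_1\big)\le0.$$

It follows that $V(D)\le\frac12+\zeta$.

**No algorithm matches it.** Suppose that a $(K\epsilon,c\epsilon)$-DP algorithm has $\operatorname{WGL}\le\frac12+2\zeta$ on every dataset from the construction. The paired groups then give $|\mathbb E[W_u\mid D]|\le4\zeta$ for all $u$. Averaging also over the dataset, we have

$$\mathbb P(\text{auxiliary})\le\tfrac12+2\zeta,\qquad \mathbb E\langle W,a\rangle\le4\zeta m. \tag{11}$$

Let $q$ be the probability of outputting a main model with locked $w$. For $i>km$, let $E_i$ be the event that the output is such a model $(w,p)$ and that $p(i)\ne y_i(w)$. The guarantee for group 0 gives $\sum_{i>km}\mathbb P(E_i)\le4\zeta n$. So some $i>km$ has $\mathbb P(E_i)\le8\zeta$.

Resample all locked entries of this point independently and uniformly. The result is a neighboring dataset with the same joint distribution with $a$. Given $a$ and this neighbor, the original entries are uniform. When the algorithm runs on the neighbor, the event $E_i$, still defined by the original entries, therefore has probability $q(1-1/|\mathbb F|)\ge q/2$. Privacy gives $q/2\le8e\zeta+c\epsilon$, so $q\le45\zeta$.

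Main models that are not locked have $\langle w,a\rangle>0.6\mu m$. Hence

$$\mathbb E\big[\langle w,a\rangle\mathbf 1[\text{main}]\big]\ge m\big(0.6\mu(\tfrac12-2\zeta-q)-q\big)\ge m\,(0.3\mu-49\zeta).$$

Flipping $a_u$ while keeping the polynomials fixed changes only the $k$ points of block $u$. By Lemma 2, applied with privacy parameters $(K\epsilon,c\epsilon)$,

$$\mu\,\mathbb E\big[\langle b,a\rangle\mathbf 1[\text{auxiliary}]\big]\le\mu m\big(0.463(\tfrac12+2\zeta)+\zeta\big)\le m\,(0.232\mu+\zeta).$$

Subtracting these bounds gives

$$\mathbb E\langle W,a\rangle\ge m\,(0.068\mu-50\zeta)=86\zeta m,$$

which contradicts (11). So some dataset has $\operatorname{WGL}>\frac12+2\zeta\ge V(D)+c/K$. ∎
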